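# Memoryless Zeroth-Order Multi-Gradient Algorithms Need as Many Directions as Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeroth-order multi-gradient algorithms probe $M$ objectives along the same $q$ random directions and combine the measurements into a step. For one objective, one direction gives the usual convergence rate. This paper determines what several objectives require. With exact directional derivatives, and under the assumptions used by Li et al. for their SZMG algorithm, the best memoryless algorithm needs $\Theta(dq^{-1}\epsilon^{-2-\max\{M-q,0\}})$ iterations to reach an $\epsilon$-Pareto stationary point in high dimension $d$. Each missing direction therefore costs a factor $1/\epsilon$. Multi-gradient descent in a random subspace attains this bound. The lower bound holds for every rule that turns the measurements into a step, so no bias correction improves it. In contrast, an algorithm that retains its $M$ weights between iterations needs only one direction and $\mathcal O(d\epsilon^{-2})$ iterations.

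**Keywords:** multi-objective optimization; zeroth-order optimization; lower bounds

**MSC:** 90C29; 90C56; 90C60

## 1. Introduction

Multi-objective optimization (MOO) seeks points at which several objectives cannot all be improved. The multi-gradient descent algorithm (MGDA) [1,2] moves against the shortest vector in the convex hull of the gradients. For black-box objectives, Li et al. [3] proposed the stochastic zeroth-order multi-gradient algorithm (SZMG), which estimates all $M$ gradients along shared Gaussian directions. Applying MGDA to such estimates gives a biased direction. SZMG therefore learns its weights in an inner loop, started from the weights of the previous iteration. Its analysis uses a batch of size at least $\sqrt d$. Only some convex combination of the objectives, unknown to the algorithm, has to be bounded below.

This design raises a question: *how many directions does an iteration need if no weights are carried over?*

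There is a geometric obstacle when the number $q$ of directions is smaller than $M$. Near a Pareto stationary point, the cone of common descent directions is thin, and a random $q$-dimensional subspace rarely meets it. However, this only restricts algorithms in which every step descends. A stochastic algorithm needs only a good *mean* step, and double sampling or some other bias correction might supply one. The main result of this paper is that no correction does better than waiting for the subspace to meet the cone (Table 1).

**Table 1.** Iterations needed to reach an $\epsilon$-Pareto stationary point, for fixed $M$. The first row also allows noisy function values.

| Algorithm | Retains weights | Batch size | Iterations |
|---|---|---|---|
| SZMG [3] | Yes | $\Theta(\sqrt d)$ | $\mathcal O(d\epsilon^{-4})$ |
| Best memoryless (this paper) | No | $q<M$ | $\Theta(d\epsilon^{-2-(M-q)})$ |
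| Best memoryless (this paper) | No | $q\ge M$ | $\Theta(dq^{-1}\epsilon^{-2})$ |
| Algorithm 2 (this paper) | Yes | $1$ | $\mathcal O(d\epsilon^{-2})$ |

This paper makes three contributions.

- It determines, up to constants depending on $M$, the progress per step that can be guaranteed by a rule that avoids conflict in expectation (Proposition 1).
- It gives matching upper and lower bounds for memoryless algorithms (Theorems 1 and 2). The lower bound assumes no descent property, unbiasedness or moment bound.
- It shows that retaining the weights removes the penalty (Theorem 3).

Table 2 lists the notation.

**Table 2.** Notation.

| Notation | Meaning |
|---|---|
| $d,\ M,\ q$ | Dimension, objectives and directions, with $d\ge M\ge2$ and $1\le q\le d$ |
| $m$ | $\max\{M-q,0\}$, the number of missing directions |
| $\Delta^M$ | Probability simplex |
| $\operatorname{conv}(G)$ | Convex hull of the columns $g_1,\dots,g_M$ of $G$ |
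| $g^*,\ \chi(G)$ | Shortest vector of $\operatorname{conv}(G)$, and its length |
| $\sigma_q(X),\ X^+$ | $q$-th largest singular value, and pseudoinverse |
| $c,\ C$ | Positive constants that depend only on $M$ and may change between lines |

## 2. Related Work

### 2.1. Gradient-Based Deterministic MOO

MGDA reaches an $\epsilon$-Pareto stationary point in $\mathcal O(\epsilon^{-2})$ iterations [4]. Sampaio [5] obtains lower bounds by embedding scalar problems into MOO. The closest impossibility result is that of Santa Cruz Calderón et al. [6]. They show that a method can stall if it updates one block of a fixed partition at a time and never increases an objective. The bounds below concern random subspaces, are quantitative, and allow objectives to increase.

### 2.2. Gradient-Based Stochastic MOO

Liu and Vicente [7] studied the bias of the stochastic multi-gradient and controlled it with growing batches. Chen [8] recently sharpened the rate of that method. Double sampling with retained weights [9,10] permits constant batches and is the basis of SZMG. The proof of Theorem 3 uses the potential function of this line of work, as it appears in [3]. Aggregation rules such as PCGrad [11] and CAGrad [12] retain nothing between iterations.

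### 2.3. Gradient-Free MOO

For one smooth non-convex objective, $\mathcal O(d\epsilon^{-2})$ directional derivatives suffice, whether they are used singly [13] or in random subspaces [14]. Custódio et al. [15] prove upper bounds for multi-objective direct search. The narrowing of the descent cone is well known in evolutionary optimization [16]. Zhang et al. [17] observe that one shared perturbation makes the estimated task gradients collinear, and report that first-order weighting methods then perform poorly. To the best of my knowledge, no earlier result bounds what an arbitrary rule can achieve in expectation.

The proof inverts an averaging operator on matrices. The inversion formula is classical. It goes back to Gårding [18], and such formulas were applied to Radon transforms by Grinberg and Rubin [19]. The version needed here is proved in Lemma A4.

## 3. Preliminaries

### 3.1. Problem Setup

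The problem is to minimize $H(z)=(h_1(z),\dots,h_M(z))$ over $z\in\mathbb R^d$. The matrix $\nabla H(z)\in\mathbb R^{d\times M}$ has the gradients as its columns. Norms are Euclidean or spectral, unless marked as Frobenius by a subscript $F$.

**Definition 1.** *A point $z$ is $\epsilon$-Pareto stationary if $\chi(\nabla H(z))\le\epsilon$.*

### 3.2. Multi-Gradient Descent Algorithm

MGDA moves along $-g^*$. Two standard properties of this vector are

$$\langle g,g^*\rangle\ge\chi(G)^2\quad\text{for all }g\in\operatorname{conv}(G),\qquad \chi(G)=\max_{\|u\|\le1}\min_i\langle g_i,u\rangle .\tag{1}$$

### 3.3. Zeroth-Order Optimization

SZMG measures $(h_i(z+\nu u_j)-h_i(z))/\nu$ along the columns $u_j$ of a standard Gaussian matrix $U\in\mathbb R^{d\times q}$. To isolate the effect of the directions, this paper takes noiseless values and the limit $\nu\to0$. The measurements are then $U^\top\nabla H(z)$.

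**Definition 2.** *Let $W\in\mathbb R^{d\times q}$ be uniformly distributed among matrices with orthonormal columns, and let $\omega$ be an independent random seed. A* rule *is a measurable map $a(Y,\omega)\in\mathbb R^q$, where $Y\in\mathbb R^{q\times M}$. Its step and mean step at $G$ are*

$$s=W\,a(W^\top G,\omega),\qquad v(G)=\mathbb E[s].$$

*A* memoryless algorithm *sets $z_{t+1}=z_t-s_t$, applying the same rule to $\nabla H(z_t)$ with a fresh pair $(W,\omega)$ at every iteration.*

The rule may depend on $d$, $\epsilon$, the number of iterations and all problem constants.

Gaussian directions are included, because $U=W(U^\top U)^{1/2}$ with independent factors. Thus the definition covers any combination of the $u_j$ whose coefficients are computed from the measurements and from $U^\top U$. Examples are MGDA, PCGrad and CAGrad applied to the estimated gradients. Another is SZMG with its inner loop restarted from fixed weights, where $q$ counts all directions used in one iteration.

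## 4. Zeroth-Order Multi-Gradient Algorithms with and without Memory

The first algorithm performs an exact MGDA step inside the sampled subspace.

**Algorithm 1** Subspace multi-gradient descent

1. **Input:** initial point $z_0$, smoothness constant $L$.
2. For $t=0,\dots,T-1$:
   - Draw $W_t$ and measure $Y_t=W_t^\top\nabla H(z_t)$.
   - Compute the shortest vector $y_t$ of $\operatorname{conv}(Y_t)$.
   - Set $z_{t+1}=z_t-W_ty_t/L$.

The second algorithm retains a weight vector. Option A is SZMG with batch size one and one inner step, in the simultaneous form used in the proof of Theorem 2 of [3]. Option B uses a single direction for both updates.

**Algorithm 2** SZMG with batch size one

1. **Input:** $z_0$, weights $\lambda_0\in\Delta^M$, learning rates $\eta,\beta$.
2. For $t=0,\dots,T-1$, with $G=\nabla H(z_t)$ and independent standard Gaussian vectors $u,u',u''$:
   - Set $\Gamma_t=(u'u'^\top G)^\top(u''u''^\top G)$ (Option A), or $\Gamma_t=G^\top uu^\top G$ (Option B).
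   - Set $z_{t+1}=z_t-\eta\,uu^\top G\lambda_t$.
   - Let $\lambda_{t+1}$ be the projection of $\lambda_t-\beta\Gamma_t\lambda_t$ onto $\Delta^M$.

## 5. Convergence Analysis

This section states the assumptions, then a bound for one step, and then the complexity results. The proofs are in Appendix B. The assumptions are the noiseless versions of those in [3].

**Assumption 1.** *Each $h_i$ is $l$-Lipschitz and has an $L$-Lipschitz gradient.*

**Assumption 2.** *There is a $\mu\in\Delta^M$ with $H(z_0)\mu-\inf_zH(z)\mu\le C_H$.*

The algorithm is not told $\mu$. Let $\mathcal G_\epsilon$ be the set of matrices $G\in\mathbb R^{d\times M}$ such that

- $\|g_i\|\le l$ for all $i$, and $\epsilon\le\chi(G)\le M\epsilon$;
- $g^*=G\lambda$ for some $\lambda\in\Delta^M$ with all entries at least $1/(2M)$.

By (1), these matrices satisfy $\langle g_i,g^*\rangle=\chi(G)^2$ for every $i$.

**Proposition 1.** *Let $\epsilon\le cl$. Suppose that at every $G\in\mathcal G_\epsilon$ a rule has $\mathbb E\|s\|^2<\infty$ and satisfies*

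*(a) $\langle g,v(G)\rangle\ge0$ for all $g\in\operatorname{conv}(G)$ with $\|g\|\le\sqrt2\,\chi(G)$;*

*(b) $\langle g^*,v(G)\rangle\ge L\,\mathbb E\|s\|^2$.*

*Then some $G\in\mathcal G_\epsilon$ satisfies*

$$\langle g^*,v(G)\rangle\le C\,\frac{q\epsilon^2}{dL}\Big(\frac\epsilon l\Big)^m.\tag{2}$$

Condition (a) holds if the mean step conflicts with no objective. It also holds if the mean step is merely within $45^\circ$ of the true multi-gradient $g^*$. Condition (b) says that the step is short enough for curvature not to cancel its gain. Algorithm 1 satisfies both conditions, and it attains the order of (2) by Lemma A2.

The resulting iteration complexity is

$$T_\epsilon=\frac{d\,L\,C_H}{q\,\epsilon^2}\Big(\frac l\epsilon\Big)^m.$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 never increases an objective, and*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\chi(\nabla H(z_t))^2\le
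\begin{cases}\dfrac{2(d-M+1)LC_H}{(q-M+1)\,T},& q\ge M,\\[3mm]
\Big(\dfrac{C\,d\,l^mLC_H}{T}\Big)^{2/(2+m)},& q<M.\end{cases}$$

*In particular, the left side is at most $\epsilon^2$ when $T\ge CT_\epsilon$.*

With $M$ shared directions, neither an inner loop nor a growing batch is needed. The next theorem shows that Algorithm 1 is optimal among memoryless algorithms for every $q$.

**Theorem 2.** *Fix $M,q,l,L,C_H$ and $\epsilon\le c\min\{l,LC_H/l\}$, and let $d$ be sufficiently large in terms of these. For every memoryless algorithm, there is a problem satisfying Assumptions 1 and 2 on which, with probability at least $1-1/d$, no iterate $z_t$ with $t\le cT_\epsilon$ is $\epsilon$-Pareto stationary. If $2l^2\le LC_H$, the problem can be chosen so that Assumption 2 holds for a single objective.*

For algorithms that descend in expectation, the bound also covers varying learning rates and all $d\ge M$.

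**Corollary 1.** *Let $\epsilon\le c\min\{l,LC_H/l\}$. Consider an algorithm whose rule may depend on $t$. Suppose that each rule satisfies $\mathbb E\|s\|^2<\infty$ and $\mathbb E[\langle g_i,s\rangle-\frac L2\|s\|^2]\ge0$ for all $i$ and all $G\in\mathcal G_{2\epsilon}$. Then, on some problem satisfying Assumptions 1 and 2, with probability at least $1/2$ no iterate with $t\le cT_\epsilon$ is $\epsilon$-Pareto stationary.*

Retaining $M$ numbers between iterations removes the factor $(l/\epsilon)^m$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Put $\kappa=d+8$ for Option A and $\kappa=3$ for Option B. With $\eta=1/(2L(d+2))$ and $\beta=1/(2\kappa Ml^2)$, Algorithm 2 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\chi(\nabla H(z_t))^2\le\frac{4(d+2)LC_H+4\kappa Ml^2}{T}.$$

## 6. Toy Example

The following exact calculation shows why the lower bound must use many Jacobians at once. Let $M=2$ and $q=1$. For $w\in[1/4,3/4]$, take

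$$g_1=\epsilon e_1+(1-w)e_2,\qquad g_2=\epsilon e_1-we_2,$$

so that $g^*=wg_1+(1-w)g_2=\epsilon e_1$. A random line contains a common descent direction with probability

$$\frac1\pi\Big(\arctan\frac\epsilon w+\arctan\frac\epsilon{1-w}\Big)=\Theta(\epsilon).$$

Algorithm 1 moves only on this event.

A rule with fixed weights $(w',1-w')$ moves at every iteration, and its mean step is parallel to $\epsilon e_1+(w'-w)e_2$. If $w'=w$, this is exactly the multi-gradient direction, so no single Jacobian is hard for all rules. If $|w'-w|>4\epsilon^2$, however, the mean step increases one objective. Proposition 1 shows that avoiding conflict throughout $\mathcal G_\epsilon$ always costs the factor $\epsilon$ that Algorithm 1 loses.

## 7. Discussion

The total number of directional derivatives per objective is $qT_\epsilon$. Its order is the same for all $q\ge M$, and it grows by a factor $l/\epsilon$ for each direction removed below $M$. For small batches, the results also identify the essential part of SZMG. Its inner loop alone is subject to Theorem 2, and the warm start is what escapes the bound.

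The results have several limits. Theorem 2 uses the fact that $\mu$ is unknown. If $\mu$ is known, one can minimize $H\mu$ with one direction, at the price of increasing other objectives. Proposition 1 does not involve $\mu$, so it still limits conflict-avoiding steps in that case. Time-dependent rules are covered only under the descent condition of Corollary 1. The dependence of the constants on $M$ is not optimized.

The lower bounds are proved for the limit $\nu\to0$ and for directions shared by all objectives. The rates in Theorems 1 and 3 extend to finite differences. For a fixed problem and horizon, the iterates are continuous in $\nu$ at $0$ and $\chi\le l$, so these rates hold within a factor of two for all sufficiently small $\nu$.

## 8. Conclusions

Memoryless zeroth-order MOO has a sharp threshold at $q=M$ shared directions. At or above it, subspace multi-gradient descent has the single-objective rate. Below it, the optimal exponent of $1/\epsilon$ is $2+M-q$, whatever bias correction is used. It would be interesting to know how much memory is needed to remove this penalty, and what happens when each objective is probed along its own directions.

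## Appendix A. Extra Lemmas

When $q<M$, put $p=M-1$, so that $m=p-q+1$. The symbol $Q$ denotes a uniformly distributed $M\times q$ matrix with orthonormal columns.

**Lemma A1.** *Let $q<M$, and let $W_1$ consist of the first $M$ rows of $W$. Then $W_1^\top=RQ^\top$, where the $q\times q$ matrix $R$ is independent of $Q$, and $RO$ has the law of $R$ for every orthogonal $O$. Moreover, $\mathbb E\|R\|^2\le qM/d$ and $\mathbb E\,\sigma_q(R)^2\ge c/d$.*

**Proof.** Let $Q$ be a uniformly random orthonormal basis of the range of $W_1$, and put $R=W_1^\top Q$. Orthogonal maps of $\mathbb R^M$ preserve the law of $(W_1,Q)$ and leave $R$ unchanged. Hence $Q$ is uniform given $R$. Replacing $Q$ by $QO$ gives the invariance of $R$. Also, $\mathbb E\|R\|_F^2=\mathbb E\|W_1\|_F^2=qM/d$.

Finally, write $W=U(U^\top U)^{-1/2}$, and let $U_1$ consist of the first $M$ rows of $U$. Then $\sigma_q(R)\ge\sigma_q(U_1)/\|U\|_F$. With probability at least $1/2$, both $\sigma_q(U_1)\ge c$ and $\|U\|_F^2\le4qd$ hold. $\square$

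**Lemma A2.** *Suppose that $\|g_i\|\le l$ for all $i$, and write $\chi=\chi(G)$. Then $\mathbb E\,\chi(W^\top G)^2$ is at least $\frac{q-M+1}{d-M+1}\chi^2$ if $q\ge M$, and at least $\frac cd\chi^2(\chi/l)^m$ if $q<M$.*

**Proof.** Assume that $\chi>0$ and, after a rotation, that the columns of $G$ lie in $\mathbb R^M\subset\mathbb R^d$. Put $n=g^*/\chi$, so that $\langle g_i,n\rangle\ge\chi$.

Let $q\ge M$, and let $F=\mathbb R^M\cap n^\perp$. The range of $W$ meets $F^\perp$, which has dimension $d-M+1$, in a uniformly random subspace of dimension $q-M+1$. Let $u$ be the projection of $n$ onto that subspace. Then $\langle g_i,u\rangle=\langle g_i,n\rangle\|u\|^2$, so (1) gives $\chi(W^\top G)\ge\chi\|u\|$. Since $\mathbb E\|u\|^2=\frac{q-M+1}{d-M+1}$, the first bound follows.

Let $q<M$. The squared distance from $n$ to the range of $Q$ has the $\mathrm{Beta}(m/2,q/2)$ law. The distance is therefore at most $\chi/(2l)$ with probability at least $c(\chi/l)^m$. On this event, $\langle g_i,QQ^\top n\rangle\ge\chi/2$ for all $i$, so $\chi(Q^\top G)\ge\chi/2$. Now use $\chi(W^\top G)\ge\sigma_q(R)\chi(Q^\top G)$ and Lemma A1. $\square$

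In Lemmas A3–A5, $q<M$ and $V$ ranges over $\mathbb R^{M\times p}$.

**Lemma A3.** *If $\delta>0$, $0\le k_2\le m$ and $k_1\ge k_2+\frac12$, then*

$$\int_{\|V\|\le4}\mathbb E\,\min\{1,\delta/\sigma_q(Q^\top V)\}^{k_1}\,dV\le C\delta^{k_2}.$$

**Proof.** By invariance, $Q^\top V$ may be replaced by the first $q$ rows of $V$. If $\sigma_q\le y$, one of these rows lies within $\sqrt q\,y$ of the span of the other $q-1$. That span has codimension at least $m$. The set $\{\sigma_q\le y\}$ thus has volume at most $C\min\{1,y\}^m\le Cy^{k_2}$. The integral is at most $C\int_0^1k_1w^{k_1-1}(\delta/w)^{k_2}\,dw\le C\delta^{k_2}$. $\square$

Let $J=[I_q\ \ 0]\in\mathbb R^{q\times p}$. In the space of $q\times p$ matrices with zeros below the diagonal, let $\mathcal N$ be the ball $\|X-J\|_F\le1/2$, equipped with the Lebesgue measure of that space. The singular values of any $X\in\mathcal N$ lie in $[1/2,3/2]$.

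**Lemma A4.** *There is a linear map $f\mapsto\tilde f$, from smooth functions supported in $\mathcal N$ to functions supported in $\{\|V\|\le2\}$, such that $\|\tilde f\|_\infty\le C\|f\|_{C^{mp}}$ and*

$$\int_{\mathcal N}f(X)u(X)\,dX=\int\tilde f(V)\,\mathbb E[u(Q^\top V)]\,dV.$$

*The identity holds for every Borel function $u$ on $\mathbb R^{q\times p}$ with $u(OX)=u(X)$ for all orthogonal $O$ and $\int_{\|V\|\le2}\mathbb E|u(Q^\top V)|\,dV<\infty$.*

**Proof.** In QR coordinates $X=OX_\triangle$, Lebesgue measure on $\mathbb R^{q\times p}$ equals $\jmath(X_\triangle)\,dO\,dX_\triangle$, where $\jmath$ is smooth and positive near $\mathcal N$. Also $X_\triangle=\operatorname{chol}(X^\top X)$, where $\operatorname{chol}(S)$ denotes the first $q$ rows of the Cholesky factor. This map is smooth on the open set of symmetric $p\times p$ matrices whose leading $q\times q$ block is positive definite.

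Fix a smooth cutoff, compactly supported in the intersection of that set with $\{S\prec4I\}$, and equal to one on $\{X^\top X:X\in\mathcal N\}$. Let $\varphi(S)$ be this cutoff times $(f/\jmath)(\operatorname{chol}S)$. Then $\|\varphi\|_{C^{mp}}\le C\|f\|_{C^{mp}}$ and

$$\int_{\mathcal N}fu\,dX=\int_{\mathbb R^{q\times p}}\varphi(X^\top X)u(X)\,dX.$$

Define $\mathcal I\varphi(S)=\int_{\mathbb R^p}\varphi(S+ww^\top)\,dw$. For complex symmetric $\Omega$ with real part $I$, the operator $\mathcal I^2$ multiplies $e^{-\operatorname{tr}\Omega S}$ by $\pi^p/\det\Omega$. Let $\mathcal D$ be the constant-coefficient differential operator of order $p$ that multiplies this exponential by $\det\Omega/\pi^p$. Fourier inversion of $e^{\operatorname{tr}S}\varphi(S)$ writes $\varphi$ as an integral of these exponentials against a Schwartz function. Hence $\mathcal I^{2m}\mathcal D^m\varphi=\varphi$.

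Put $\tilde f(V)=(\mathcal I^m\mathcal D^m\varphi)(V^\top V)$. The support and norm claims hold because $\varphi$ is supported in $\{S\prec4I\}$. If $X$ denotes the first $q$ rows of $V$, integrating $\tilde f$ over the last $m$ rows gives $\varphi(X^\top X)$. Since $\tilde f$ depends only on $V^\top V$, these first $q$ rows may be replaced by $Q^\top V$. $\square$

The next lemma is the core of the lower bound. In it, $\phi_j$ is the component of the mean step along the multi-gradient, and $\psi_j$ measures its sideways component. A measurement of full row rank cannot distinguish a normal displacement of $\operatorname{conv}(G)$ from a sideways one. Averages of $\phi_j$ are therefore small multiples of averages of $\psi_j$. Conflict avoidance bounds $\psi_j$ by $\phi_j$, so the argument can be repeated until only nearly singular measurements contribute.

**Lemma A5.** *Let $N=m+1$, $K=2(14N)^{2m}$, $0<\epsilon\le1$ and $b>0$. Let $\alpha:\mathbb R^{q\times p}\times\mathbb R^q\to\mathbb R^q$ be Borel, with $\alpha(OX,Oy)=O\alpha(X,y)$ for all orthogonal $O$. For $V$ of rank $p$, let $n$ be a unit vector orthogonal to its columns. For $x\in\mathbb R^p$ and $1\le j\le N$, define*

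$$\alpha_j(V,x)=\alpha\big(Q^\top V,\;Q^\top(Vx+j\epsilon n)\big),\qquad\phi_j=\mathbb E\langle Q^\top n,\alpha_j\rangle,\qquad\psi_j=\mathbb E[V^\top Q\alpha_j].$$

*Suppose that, whenever $\|V\|,\|x\|\le K$, each $\alpha_j$ is integrable and*

*(i) $|\langle\theta,\psi_j\rangle|\le j\epsilon\,\phi_j$ for all $\theta$ with $\|\theta\|\le1$ and $\|V\theta\|\le\epsilon$;*

*(ii) $\mathbb E[w\|\alpha_j\|]\le b\,\mathbb E[w]+\phi_j/2$ for every measurable $w=w(Q)\in[0,1]$.*

*Then $\phi_1(V,x)\le Cb\,\epsilon^m$ for some $V$ and $x$ with $\|V\|\le2$ and $\|x\|\le1$.*

**Proof.** Reflection in the range of $V$ shows that $(Q^\top V,Q^\top n)$ and $(Q^\top V,-Q^\top n)$ have the same law, so the sign of $n$ is irrelevant. Taking $\theta=0$ and $w=1$ gives $0\le\phi_j\le\mathbb E\|\alpha_j\|\le2b$.

For an invertible $p\times p$ matrix $A$, define

$$\Phi_r(A)=\sum_{j=1}^N\int_{\|V\|\le2}\int_{\|x\|\le r}\phi_j(VA,x)\,dx\,dV,\qquad\delta(A)=\min\{1,\epsilon\|A^{-1}\|\}.$$

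Put $r_k=(14N)^{2m-k}$. The claim, for $k=0,\dots,2m$, is

$$\Phi_{r_k}(A)\le Cb\,\delta(A)^{k/2}\qquad\text{whenever }\|A\|\le r_k.\tag{A1}$$

The case $k=2m$, $A=I$ proves the lemma. The cases $k=0$ and $\delta(A)=1$ follow from $\phi_j\le2b$.

Assume (A1) for some $k<2m$. Write $r=r_{k+1}$ and $r'=r_k=14Nr$. Fix $j$, and fix $A$ with $\|A\|\le r$ and $\delta=\epsilon\|A^{-1}\|<1$.

*Step 1: Smoothing.* Fix three smooth nonnegative functions:

- $\rho_1(x)$ equals one for $\|x\|\le r$ and vanishes for $\|x\|\ge r+1$;
- $\rho_2(Z)$ is a probability density for the Haar measure $dZ$ on invertible $p\times p$ matrices, supported in $\|Z-I\|\le1/2$;
- $\rho_3(X)$ is a probability density supported in $\mathcal N$.

Since $\phi_j\ge0$, the substitution $V\mapsto VZ$ shows that the $j$-th term of $\Phi_r(A)$ is at most $C\Sigma$, where

$$\Sigma=\int_{\|V\|\le4}\iint\phi_j(VZA,x)\rho_1(x)\rho_2(Z)\,dx\,dZ\,dV<\infty.$$

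The matrices $VZA$ and $V$ have the same normal $n$. Put $X_0=Q^\top V$, $\zeta=Q^\top n$ and $\sigma=\sigma_q(X_0)$, none of which depends on $Z$. By (ii) and Lemma A3, the event $\sigma<\delta$ contributes at most $Cb\delta^m+\Sigma/2$. Using the sign symmetry on the complementary event gives

$$\frac\Sigma2\le Cb\,\delta^m+\int_{\|V\|\le4}\mathbb E\big[\mathbf 1_{\sigma\ge\delta}\,F\big]\,dV,\tag{A2}$$

where

$$F=\frac12\sum_\pm\pm\iint\big\langle\zeta,\alpha(X_0ZA,\;X_0ZAx\pm j\epsilon\zeta)\big\rangle\rho_1(x)\rho_2(Z)\,dx\,dZ.$$

These integrals converge absolutely for almost every $(V,Q)$. Fix such a pair with $\sigma\ge\delta$, and put $\delta'=\delta/\sigma\le1$.

*Step 2: Rescaling.* Write a singular value decomposition as $X_0=OJDP$, where $O$ and $P$ are orthogonal and $D=\operatorname{diag}(\sigma_1,\dots,\sigma_q,\sigma_q,\dots,\sigma_q)$ is $p\times p$. By the equivariance of $\alpha$, one may take $O=I$ after rotating $\zeta$.

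For $X\in\mathcal N$, let $\hat X$ be the upper triangular matrix obtained by appending the last $p-q$ rows of $I_p$. Put $E_X=P^\top D^{-1}\hat XDP$. Then $X_0E_X=XDP$ and $E_J=I$. The diagonal of $D$ is nonincreasing, so this conjugation by $D$ enlarges no upper triangular entry. Hence the affine map $X\mapsto E_X$ is $1$-Lipschitz in the Frobenius norm.

Substitute $Z\mapsto E_XZ$ in $F$, and average over $X$ with density $\rho_3$. This gives $F=\int F_Z\,dZ$ over the compact set $\|Z\|,\|Z^{-1}\|\le3$, where

$$F_Z=\frac12\sum_\pm\pm\iint\big\langle\zeta,\alpha(XB,\;XBx\pm j\epsilon\zeta)\big\rangle\rho_1(x)\rho_2(E_XZ)\rho_3(X)\,dx\,dX$$

and $B=DPZA$. This matrix satisfies $\|B\|\le12r\le r'$ and $\epsilon\|B^{-1}\|\le3\delta'$.

*Step 3: Trading the normal shift for a sideways shift.* Put $e(X)=X^+\zeta$ and $\tau(X)=j\epsilon B^{-1}e(X)$. Then $XB\tau=j\epsilon\zeta$ and $\|\tau\|\le6N\delta'$ on $\mathcal N$. For all $X\in\mathbb R^{q\times p}$, define $u(X,x)=X^\top\alpha(XB,XBx)$, which is invariant under $X\mapsto OX$. The inner product in $F_Z$ equals $\langle e(X),u(X,x\pm\tau)\rangle$. Translating $x$ gives $F_Z=\iint\langle f,u\rangle\,dx\,dX$, with

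$$f(X,x)=\tfrac12\big[\rho_1(x-\tau)-\rho_1(x+\tau)\big]\rho_2(E_XZ)\rho_3(X)\,e(X).$$

On $\mathcal N$, the derivatives of $e$ up to order $mp+N$ are bounded by $C$, and those of $\tau$ by $C\delta'$. Hence $f$ and its derivatives up to that order are bounded by $C\delta'$.

Apply Lemma A4 to each component of $f(\cdot,x)$. The resulting function $\tilde f(V,x)$ vanishes for $\|x\|>r+1+6N$. It and its $x$-derivatives up to order $N$ are bounded by $C\delta'$.

From now on, $V$, $Q$ and $n$ denote new integration variables, and $Y=Q^\top V$. Let $\mathcal E$ be the event $\sigma_q(Y)\ge\delta'/2$. Every matrix of $\mathcal N$ satisfies this inequality, so Lemma A4 gives

$$F_Z=\int_{\|V\|\le2}\mathbb E\Big[\mathbf 1_{\mathcal E}\int\langle\tilde f(V,x),u(Y,x)\rangle\,dx\Big]dV.\tag{A3}$$

The integrability required here is checked in the next step.

*Step 4: Returning to admissible matrices.* Abbreviate $\alpha_i=\alpha_i(VB,x)$. On $\mathcal E$, put $h=\epsilon B^{-1}Y^+Q^\top n$. Then

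$$\|h\|\le3\delta'/\sigma_q(Y)\le6,\qquad u(Y,x+ih)=Y^\top\alpha_i\quad(1\le i\le N).$$

The case $i=1$, together with $\mathbb E\|\alpha_1\|\le2b$, gives the integrability needed in (A3). Translating $x$ in each term also gives

$$\sum_{i=0}^N(-1)^i\binom Ni\int\langle\tilde f(V,x),u(Y,x+ih)\rangle\,dx=\int\Big\langle\sum_{i=0}^N(-1)^i\binom Ni\tilde f(V,x+h-ih),\;Y^\top\alpha_1\Big\rangle dx.$$

The finite difference on the right is bounded by $C\delta'\|h\|^N$. It vanishes unless $\|x\|\le r+1+12N\le r'$. With $w=\min\{1,\delta'/\sigma_q(Y)\}^N$, it follows that

$$\Big|\mathbf 1_{\mathcal E}\int\langle\tilde f,u(Y,x)\rangle\,dx+\sum_{i=1}^N(-1)^i\binom Ni\int\langle\tilde f,Y^\top\alpha_i\rangle\,dx\Big|\le C\delta'w\sum_{i=1}^N\int_{\|x\|\le r'}\|\alpha_i\|\,dx.\tag{A4}$$

Inequality (A4) also holds outside $\mathcal E$, because $w=1$ there.

Integrate (A4) over $Q$ and $V$. By (ii) and Lemma A3, the right side contributes at most $C\delta'(b\delta'^m+\Phi_{r'}(B))$.

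For the sum on the left, take a unit vector $y$ and put $\theta=\epsilon B^{-1}y/3$. Then $\|\theta\|\le1$, $\|VB\theta\|\le\epsilon$ and

$$\langle\theta,\psi_i(VB,x)\rangle=\frac\epsilon3\,\big\langle y,\mathbb E[Y^\top\alpha_i]\big\rangle.$$

Thus (i) gives $\|\mathbb E[Y^\top\alpha_i]\|\le3N\phi_i(VB,x)$. Since $\tilde f$ does not depend on $Q$, the sum contributes at most $C\delta'\Phi_{r'}(B)$. By (A3) and the induction hypothesis,

$$|F_Z|\le C\delta'\big(b\delta'^m+\Phi_{r'}(B)\big)\le Cb\,\delta'^{\,1+k/2}.$$

The same bound holds for $|F|$. Insert it into (A2), and apply Lemma A3 with $k_1=1+k/2$ and $k_2=(k+1)/2\le m$. This gives $\Sigma\le Cb\,\delta^{(k+1)/2}$, which proves (A1) for $k+1$. $\square$

The last lemma uses a family of problems built from one Jacobian. Suppose that $\|g_i\|\le l$ for all $i$, that $g=G\mu\ne0$ with $\mu\in\Delta^M$, and that $r>0$. Put $e=g/\|g\|$ and $\bar g_i=g_i-\langle g_i,e\rangle e$. Let $P$ project onto the orthogonal complement of $\bar g_1,\dots,\bar g_M$. Let $\varphi_r(x)$ equal $\|x\|^2/(2r)$ for $\|x\|\le r$, and $\|x\|-r/2$ otherwise. Define

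$$h_i(z)=\langle\bar g_i,z\rangle+\langle g_i,e\rangle\,\varphi_r(Pz),\qquad z_0=2re.\tag{A5}$$

Each $h_i$ is $l$-Lipschitz, and $H\mu=\|g\|\varphi_r(Pz)\ge0$. Assumptions 1 and 2 therefore hold if

$$\max_i|\langle g_i,e\rangle|\le Lr\qquad\text{and}\qquad2r\|g\|\le C_H.\tag{A6}$$

**Lemma A6.** *Fix $M$, $q$ and a compact interval in $(0,\infty)$ containing $r$. Let $d$ be sufficiently large in terms of these, and let $1\le T\le d^2$. Let $s$ be the step of a rule at $G$, and put $\tilde s=s\mathbf 1\{\|s\|\le d^{-1/4}\}$. Suppose that*

$$\mathbb E\langle e,\tilde s\rangle\le\frac{\mathbb E\|\tilde s\|^2}{10r}+\frac r{8T}.\tag{A7}$$

*Then, on problem (A5), with probability at least $1-1/d$ the memoryless algorithm has $\chi(\nabla H(z_t))=\chi(G)$ for all $t\le T$.*

**Proof.** Put $r_t=\|Pz_t\|$. While $r_t\ge r$, the Jacobian is $O_tG$, where the orthogonal map $O_t$ fixes every $\bar g_i$ and sends $e$ to $Pz_t/r_t$. It suffices to show that $r_t$ stays at least $r$.

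By rotation invariance of $W$, the vectors $\bar s_t=O_t^\top s_t$ are independent copies of $s$, with frames $\bar W_t=O_t^\top W_t$. Extend this sequence by independent copies once $r_t<r$. Let $\Pi$ project onto the span of the columns of $G$, and put $\xi_t=\langle e,\bar s_t\rangle$. Until the radius first falls below $r$,

$$r_{t+1}^2=(r_t-\xi_t)^2+\|(I-\Pi)\bar s_t\|^2.\tag{A8}$$

Call a time $t$ *good* if $\|\Pi\bar W_t\|\le\theta:=d^{-1/3}$. A coordinate of a uniform unit vector exceeds $y$ in absolute value with probability at most $2e^{-dy^2/2}$. So a given time fails to be good with probability at most $p_d=2qM\exp(-d^{1/3}/(2qM))$.

At a good time, $|\xi_t|\le\theta\|\bar s_t\|$ and $\|(I-\Pi)\bar s_t\|^2\ge(1-\theta^2)\|\bar s_t\|^2$. For large $d$, (A8) then gives

$$r_t\le(1+2\theta)r_{t+1}\le\tfrac43r_{t+1},\qquad r_{t+1}-|r_t-\xi_t|\ge\frac{(1-\theta^2)\|\bar s_t\|^2}{2r_{t+1}}.$$

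Suppose that all times are good and that the radius first falls below $r$ at time $t_1\le T$. Let $t_0-1$ be the last earlier time with radius at least $2r$. Then $r_{t_0}\ge3r/2$, and

$$r_t-r_{t+1}\le\xi_t-\frac{\|\bar s_t\|^2}{5r}\qquad(t_0\le t<t_1).$$

For large $d$, the right side is negative whenever $\|\bar s_t\|>d^{-1/4}$. Let $\tilde s_t$ be the truncation of $\bar s_t$. It follows that the independent, identically distributed variables

$$\Xi_t=\langle e,\tilde s_t\rangle\mathbf 1\{t\text{ good}\}-\frac{\|\tilde s_t\|^2}{5r}$$

have sum at least $r/2$ over $t_0\le t<t_1$.

Put $\gamma=d^{1/4}$. For large $d$, one has $|\Xi_t|\le d^{-1/4}\|\tilde s_t\|/r$, and hence $\gamma|\Xi_t|\le1$ and $\gamma\Xi_t^2\le\|\tilde s_t\|^2/(10r)$. Also $p_d\le r/(8T)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and then (A7),

$$\mathbb E\,e^{\gamma\Xi_t}\le1+\gamma\Big(\mathbb E\langle e,\tilde s\rangle+p_d-\frac{\mathbb E\|\tilde s\|^2}{10r}\Big)\le e^{\gamma r/(4T)}.$$

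A given interval of times thus has sum at least $r/2$ with probability at most $e^{-\gamma r/4}$. The total failure probability is at most $Tp_d+T^2e^{-\gamma r/4}\le1/d$ for large $d$. $\square$

## Appendix B. Proof of the Results in Section 5

**Proof of Proposition 1.** If $q\ge M$, let every column of $G$ equal $\epsilon e_1$. The Cauchy–Schwarz inequality gives $\langle g^*,v\rangle^2\le(q\epsilon^2/d)\,\mathbb E\|s\|^2$. Together with (b), this proves (2).

Let $q<M$, and take $N$ and $K$ from Lemma A5. The statement is unchanged when $G,l,\epsilon,L$ are multiplied by a common factor and the argument of the rule is rescaled. So assume that $l=K^2(1+2p)+M$ and $\epsilon\le1$.

Let $c_1,\dots,c_M\in\mathbb R^p$ be the vertices of a regular simplex centered at the origin, with inradius $2K$ and circumradius $2pK$. For $V$ of rank $p$, $\|V\|,\|x\|\le K$ and $j\le N\le M$, consider the columns

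$$g_i=V(x+c_i)+j\epsilon n\in\mathbb R^M\subset\mathbb R^d.$$

Their norms are at most $l$, and the barycentric coordinates of $-x$ in the simplex are at least $1/(2M)$. Hence $g^*=j\epsilon n$ and $G\in\mathcal G_\epsilon$.

With $R$ from Lemma A1, define

$$\alpha(X,y)=\mathbb E_{R,\omega}\big[R^\top a\big(R\,(y+Xc_1,\dots,y+Xc_M),\omega\big)\big],$$

and set $\alpha=0$ where the expectation does not exist. The invariance of $R$ gives $\alpha(OX,Oy)=O\alpha(X,y)$. Since $\|a\|=\|s\|$ and $\|R\|\le1$, each $\alpha_j$ is integrable. Since $W^\top g=RQ^\top g$ for $g\in\mathbb R^M$,

$$\langle j\epsilon n+V\theta,\;v(G)\rangle=j\epsilon\,\phi_j+\langle\theta,\psi_j\rangle.$$

If $\|\theta\|\le1$ and $\|V\theta\|\le\epsilon$, both vectors $j\epsilon n\pm V\theta$ lie in $\operatorname{conv}(G)$ and have length at most $\sqrt2\,j\epsilon$. Thus (a) implies hypothesis (i) of Lemma A5.

Next, Young's inequality gives

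$$\|R\|\,\|a\|\le\frac{j\epsilon\|R\|^2}{2L}+\frac{L\|a\|^2}{2j\epsilon}.$$

Multiply by $w(Q)$ and take expectations. The independence of $R$ and $Q$, together with (b), gives hypothesis (ii) with $b=N\epsilon qM/(2Ld)$.

Lemma A5 now supplies a matrix with $\langle g^*,v(G)\rangle=\epsilon\phi_1\le C\epsilon^{2+m}/(Ld)$, which is (2). $\square$

**Proof of Theorem 1.** By (1), $\langle W_t^\top\nabla h_i(z_t),y_t\rangle\ge\|y_t\|^2$. Smoothness therefore gives $h_i(z_{t+1})\le h_i(z_t)-\|y_t\|^2/(2L)$ for every $i$. Weighting by $\mu$ and summing yields

$$\sum_{t<T}\mathbb E\,\chi(W_t^\top\nabla H(z_t))^2\le2LC_H.$$

Apply Lemma A2 conditionally on $z_t$. When $q<M$, finish with Jensen's inequality. The last assertion uses $q-M+1\ge q/M$ for $q\ge M$. $\square$

**Proof of Theorem 2.** Let $T=\lfloor cT_\epsilon\rfloor$, so that $1\le T\le d^2$ for large $d$. Suppose that no problem with the stated property exists. Apply Lemma A6 on the interval $[\epsilon/L,C_H/\epsilon]$, which contains every radius used below. Then (A7) fails for every $G\in\mathcal G_{2\epsilon}$ and every pair $(g,r)$ satisfying (A6). The truncated step $\tilde s$ is itself the step of a rule. Let $\tilde v$ be its mean.

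If $\|g\|\le\sqrt2\chi(G)$, then $r=l/L$ satisfies (A6), because $\epsilon\le cLC_H/l$. Hence $\langle g,\tilde v\rangle>0$, which is condition (a).

Next, suppose that $|\langle g_i,g\rangle|\le\|g\|^2$ for all $i$ and that $2\|g\|^2\le LC_H$. Then both $r=\|g\|/L$ and $r=C_H/(2\|g\|)$ satisfy (A6), and so

$$\langle g,\tilde v\rangle\ge\max\Big\{\frac L{10}\mathbb E\|\tilde s\|^2,\ \frac{C_H}{16T}\Big\}.\tag{A9}$$

This applies to $g=g^*$, since $\epsilon^2\le c^2LC_H$. Thus condition (b) holds with $L/10$ in place of $L$. Proposition 1 and (A9) give

$$\frac{C_H}{16T}\le C\,\frac{q\epsilon^2}{dL}\Big(\frac\epsilon l\Big)^m=\frac{C\,C_H}{T_\epsilon},$$

which is a contradiction when $c$ is small.

If $2l^2\le LC_H$, the argument can be run using only problems in which $g$ is a column of $G$. The radius $r=l/L$ gives $\langle g_i,\tilde v\rangle>0$ for every $i$, and hence (a). Inequality (A9) holds for the longest column. That column has weight at least $1/(2M)$ in $g^*$, so (A9) holds for $g^*$ with its right side divided by $2M$. The contradiction follows as before. $\square$

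**Proof of Corollary 1.** Let $T=\lfloor cT_\epsilon\rfloor$, which may be assumed positive. Choosing one of the first $T$ rules uniformly at random defines a rule that satisfies (a), and satisfies (b) with $L/2$. For small $c$, Proposition 1 gives a $G\in\mathcal G_{2\epsilon}$ at which $\sum_{t<T}\mathbb E\langle g^*,s_t\rangle\le C_H/4$.

Write $\chi=\chi(G)$, $n=g^*/\chi$ and $r=C_H/(2\chi)$, and take

$$h_i(z)=\langle g_i-g^*,z\rangle+\chi\,\varphi_r(\langle n,z\rangle),\qquad z_0=2rn.$$

Both assumptions hold. Until $\sum_t\langle g^*,s_t\rangle$ exceeds $C_H/2$, the Jacobian equals $G$, so the steps can be coupled with independent steps at $G$. For these steps, the means of $\langle g^*,s_t\rangle$ are nonnegative and sum to at most $C_H/4$. The variances sum to at most $\chi^2\sum_t\mathbb E\|s_t\|^2\le\chi^2C_H/(2L)$. By Kolmogorov's maximal inequality, the level $C_H/2$ is exceeded with probability at most $8\chi^2/(LC_H)\le1/2$. $\square$

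**Proof of Theorem 3.** Condition on the past, and write $G=\nabla H(z_t)$ and $\gamma=G\lambda_t$. Both options have $\mathbb E\,\Gamma_t=G^\top G$. The Gaussian identity $\mathbb E[\langle g,u\rangle^2uu^\top]=\|g\|^2I+2gg^\top$ gives $\mathbb E\|uu^\top\gamma\|^2=(d+2)\|\gamma\|^2$.

The same identity shows that the $i$-th entry of $\Gamma_t\lambda_t$ has second moment $(d+4)\|g_i\|^2\|\gamma\|^2+4\langle g_i,\gamma\rangle^2$ under Option A. Under Option B, this moment is $\|g_i\|^2\|\gamma\|^2+2\langle g_i,\gamma\rangle^2$. In both cases, $\mathbb E\|\Gamma_t\lambda_t\|^2\le\kappa Ml^2\|\gamma\|^2$.

Define $\Psi_t=H(z_t)\mu/\eta+\|\lambda_t-\mu\|^2/(2\beta)$. By smoothness and the non-expansiveness of the projection,

$$\mathbb E\,\Psi_{t+1}-\Psi_t\le-\langle G\mu,\gamma\rangle-\langle\gamma-G\mu,\gamma\rangle+\frac{L\eta(d+2)+\beta\kappa Ml^2}2\|\gamma\|^2=-\frac12\|\gamma\|^2.$$

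Sum over $t$, and use $\chi(G)\le\|\gamma\|$ and $\Psi_0-\Psi_T\le C_H/\eta+1/\beta$. $\square$
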